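\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\sB}{\mathsf B}
\newcommand{\sM}{\mathsf M}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\VTD}{\widehat V_{\TD}}
\newcommand{\Vclip}{\widehat V_{\mathrm{clip}}}
\newcommand{\DRB}{\Delta_{\mathrm{RB}}}
\newcommand{\Dorp}{\Delta_{\mathrm{orp}}}
\allowdisplaybreaks

\title{A sharp subgraph oracle inequality for temporal difference learning without coverage conditions}
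\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mou and Qian showed that tabular temporal difference (TD) estimation competes
with the Bellman variance of every well-covered subgraph containing the target
state. For $n$ trajectories, effective horizon $h$, and smallest subgraph
occupancy $\nu_{\min}$, they require $n\nu_{\min}\gtrsim h^3$ and obtain a
remainder $h^7/(n\nu_{\min})^2$, both up to logarithms. We prove an oracle
inequality for every subgraph and every sample size, with leading constant one.
Each state contributes a variance reduction, and our bound forfeits a fraction
of it inversely proportional to the expected number of trajectories through
that state. Once the target is hit by $2\log h$ trajectories in expectation,
the remainder is $O(h^4/(n^2\nu_0\nu_{\min}))$, where $\nu_0$ is the target
occupancy. No estimator improves this order. We also determine, up to universal
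constants, the minimax risk over models with a prescribed profile of subgraph
variances, and show that TD attains it. The proof rests on an explicit control
variate built by exchanging the tails of two trajectories.
\end{abstract}

\section{Introduction}

Estimating the value of a state is a basic task in reinforcement learning.
Monte Carlo (MC) estimation averages the returns observed after the state is
reached. Temporal difference (TD) estimation \citep{sutton,bradtke} solves the
empirical Bellman equation, and so also learns from trajectories that never
reach the state. In a fixed finite Markov reward process (MRP), this pooling
lowers the asymptotic variance from $\sigma_\MC^2$ to the efficient value
$\sigma_\TD^2$ \citep{cheikhi}. In a large MRP, many states are seen rarely or
never, and only part of this reduction is available.

\citet{mouqian} quantified that part. To each set of states $\cG$ containing
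the target $s_0$ they attach a \emph{subgraph Bellman variance} $\sigma_\cG^2$,
which equals $\sigma_\MC^2$ for the singleton and $\sigma_\TD^2$ for the whole
space. Let $h$ be the effective horizon, let $\nu_{\min}(\cG)$ be the smallest
occupancy in $\cG$, and put $\ell=\log(enh/\nu_{\min}(\cG))$. Their Theorem~1
bounds the mean squared error (MSE) at the target: for a universal $C_0$ and
all $\eta\in(0,1]$,
\begin{equation}
 \MSE(\VTD)\le(1+3\eta)\frac{\sigma_\cG^2}{n}
 +\frac{C_0}{\eta}\,\frac{h^7\ell^2\min\{h,\ell^3\}}{n^2\nu_{\min}(\cG)^2}
 \qquad\text{if } n\nu_{\min}(\cG)\ge C_0h^3\ell^4 .
 \label{eq:old}
\end{equation}
To our knowledge, this is the best available bound under incomplete coverage.
It gives no credit for pooling at states below its coverage threshold, although
the experiments in the same paper indicate that a constant number of visits
already helps.

Our main result, Theorem~\ref{thm:oracle}, removes the threshold. Let $p(s)$ be
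the probability that a trajectory visits $s$. We split
$\sigma_\MC^2-\sigma_\TD^2$ into nonnegative gains $\gamma(s)$, one for each
state other than the target. Up to a term exponentially small in $np(s_0)$, we
prove
\begin{equation}
 \MSE(\VTD)\le\frac1n\Bigl(1+\frac{C}{np(s_0)}\Bigr)
 \Bigl[\sigma_\TD^2+\sum_{s\ne s_0}\gamma(s)
       \min\Bigl\{1,\frac{C}{np(s)}\Bigr\}\Bigr].
 \label{eq:informal}
\end{equation}
Thus a state delivers most of its gain once a constant number of trajectories
pass through it, whatever the horizon and the size of the state space. In the
parameters of~\eqref{eq:old}, we obtain for \emph{every} subgraph
\begin{equation}
 \MSE(\VTD)\le\frac{\sigma_\cG^2}{n}
 +\frac{C'h^4}{n^2\nu(s_0)\,\nu_{\min}(\cG)}
 \qquad\text{if } n\nu(s_0)\ge2h\log h .
 \label{eq:new}
\end{equation}
This removes the factor $1+3\eta$ and the logarithms in the remainder, lowers
$h^7$ to $h^4$, and replaces one factor $\nu_{\min}(\cG)$ by the target
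occupancy $\nu(s_0)$. The remaining condition concerns only the target, and it
disappears if the estimate is clipped to $[-h,h]$.

Two lower bounds show that these results are sharp.
Proposition~\ref{prop:lower} shows that no estimator has a remainder of smaller
order than that in~\eqref{eq:new}. Theorem~\ref{thm:minimax} shows
that~\eqref{eq:informal} yields the minimax rate when the subgraph variance is
constrained at all levels of visitation at once.

Section~\ref{sec:setup} fixes the model and gives the target-state guarantee.
The oracle inequality is stated in Section~\ref{sec:oracle} and the lower
bounds in Section~\ref{sec:lower}. We prove them in Section~\ref{sec:proofs}
and discuss what remains open in Section~\ref{sec:discussion}. The appendices
contain elementary calculations.

\subsection{Additional related work}

\paragraph{Finite-sample analysis of plug-in estimators.}
\citet{pananjady} and \citet{khamaru} give instance-dependent guarantees when
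every state is sampled. For finite-horizon off-policy evaluation, \citet{xie}
and \citet{yin} bound the MSE of marginalized estimators, the latter matching
the Cram\'er--Rao bound to first order. Their time-indexed models are acyclic,
and their sample-size conditions involve a minimum state probability. We allow
cycles and arbitrarily rare states.

\paragraph{Conditioning on transition counts.}
\citet{grunewalder} study the conditional expectation of first-visit MC given
the counts and identify it with the plug-in estimator in acyclic models.
\citet[Lemmas~11 and~12]{mouqian} show that with cycles the two differ by an
``orphan'' term with an exponentially small first moment. We use their
decomposition for the singleton subgraph, and include a proof because we need
its form for a second-moment bound.

Count-preserving rearrangements of paths are classical \citep{diaconis}. The
closest use of them is by \citet{bouzebda}, who study stationary responses of
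countable chains. They exchange path continuations to compare fitted and
observed quantities. They also use differences of path tuples with equal counts
to remove the inefficient component of a first-visit estimator. We follow the
same broad strategy. Their expansion is asymptotic for a fixed chain. Our new
ingredient is Lemma~\ref{lem:kernel}: an explicit function of two trajectories
removes the inefficient component, and its norm is controlled state by state,
uniformly over models.

\paragraph{Second-order expansions.}
We analyze this function through the decomposition of \citet{hoeffding}.
Degenerate $U$-statistics similarly govern the cost of many sparsely observed
cells in the theory of higher-order influence functions \citep{robins}. Here
the $U$-statistic depends on the true model and appears only in the proof.

\section{Problem setup and target-state guarantees}\label{sec:setup}

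We work in the model of \citet{mouqian}. There is a finite set $\cS$ of
nonterminal states and a terminal state $\emptyset$. A trajectory
$\omega=(S_0,R_0,\ldots,S_{T-1},R_{T-1},S_T=\emptyset)$ starts from a law $\mu$
on $\cS$, and the law of $(R_t,S_{t+1})$ given the past depends only on $S_t$.
We observe independent trajectories $\omega_1,\ldots,\omega_n$. For some
$h\ge1$,
\begin{equation}
 |R_t|\le1,\qquad \max_{s\in\cS}\E_sT^k\le(kh)^k\quad(k=1,2,\ldots).
 \label{eq:horizon}
\end{equation}
Write $V(s)=\E_s\sum_{t<T}R_t$ and $V(\emptyset)=0$. The residuals
$\delta_t=R_t+V(S_{t+1})-V(S_t)$ are bounded martingale differences.

Let $P$ be the transition matrix on $\cS$, let $F=(I-P)^{-1}$, and let
$\nu=\mu F$ be the occupancy. We discard unreachable states. The probability
$p(s)$ of visiting $s$ satisfies
\begin{equation}
 \nu(s)=p(s)F(s,s)\le h\,p(s).
 \label{eq:hit}
\end{equation}
Fix a target $s_0$, and abbreviate $p_0=p(s_0)$ and $\nu_0=\nu(s_0)$.

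\subsection{The TD and MC estimators}

Let $\cT$ be the multiset of observed transitions $(S_t,R_t,S_{t+1})$, and let
$N_s$ be the number of them that leave $s$. For $N_s>0$, let $\widehat r(s)$ be
their mean reward and $\widehat P(s,u)$ the fraction that enter $u\in\cS$. On
the observed states, the TD estimator is
\[
 \VTD=(I-\widehat P)^{-1}\widehat r .
\]
The inverse exists because the trajectories are complete. Let $H$ be the number
of trajectories that visit $s_0$. The estimator $\widehat V_\MC(s_0)$ averages
their returns from the first visit onward. Both estimates of $V(s_0)$ are zero
if $H=0$. We write $\Vclip$ for the projection of $\VTD(s_0)$ onto $[-h,h]$,
and $\MSE$ always refers to estimation of $V(s_0)$.

The asymptotic variances of the two estimators \citep{cheikhi} are
\[
 \sigma_\TD^2=\sum_{s\in\cS}\frac{F(s_0,s)^2\,\E_s\delta_0^2}{\nu(s)},
 \qquad
 \sigma_\MC^2=\frac{\Var_{s_0}(\sum_{t<T}R_t)}{p_0}\le\frac{4h^2}{p_0}.
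\]

\subsection{The guarantee from target visitation alone}

Throughout the paper,
\[
 C=340,\qquad \mathfrak e(x)=(1+x)^2e^{-x},
\]
while $c,C'>0$ denote universal constants whose values may change. We have not
optimized $C$.

\begin{proposition}[Monte Carlo benchmark]\label{prop:mc}
Under~\eqref{eq:horizon}, for every $n\ge1$,
\[
 \MSE(\VTD)\le\Bigl(1+\frac{C}{np_0}\Bigr)\frac{\sigma_\MC^2}{n}
 +Ch^3\mathfrak e(np_0).
\]
\end{proposition}

This is the case $m=0$ of Theorem~\ref{thm:oracle}. The hypothesis of
\citet[Proposition~1]{mouqian} forces $np_0$ to be at least of order $h^2$.
Here the worst-case MC rate $h^2/(np_0)$ is reached once $np_0$ is of order
$1+\log h$.

\section{Subgraph variance and the sharp oracle inequality}\label{sec:oracle}

\subsection{The subgraph variance and its increments}

For $s_0\in\cG\subseteq\cS$, put
$T_\cG=\inf\{t\ge1:S_t\in\cG\cup\{\emptyset\}\}$. The subgraph Bellman variance
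of \citet{mouqian} is
\begin{equation}
 \sigma_\cG^2=\sum_{s\in\cG}\frac{F(s_0,s)^2\,v_\cG(s)}{\nu(s)},
 \qquad v_\cG(s)=\E_s\sum_{t<T_\cG}\delta_t^2 .
 \label{eq:subgraph}
\end{equation}
It satisfies $\sigma^2_{\{s_0\}}=\sigma_\MC^2$ and $\sigma^2_\cS=\sigma_\TD^2$.

An \emph{ordered subgraph} is a list $s_0,s_1,\ldots,s_m$ of distinct states
that begins with the target. Given such a list, define
\[
 \cG_k=\{s_0,\ldots,s_k\},\qquad \cG=\cG_m,\qquad
 \gamma_k=\sigma^2_{\cG_{k-1}}-\sigma^2_{\cG_k}.
\]
We call $\gamma_k$ the \emph{gain} of $s_k$. The gains are nonnegative
(Lemma~\ref{lem:kernel}) and sum to $\sigma_\MC^2-\sigma_\cG^2$.

\subsection{An oracle inequality for every subgraph and sample size}

\begin{theorem}[Sharp subgraph oracle inequality]\label{thm:oracle}
Under~\eqref{eq:horizon}, for every $n\ge1$ and every deterministic ordered
subgraph,
\begin{equation}
 \MSE(\VTD)\le\frac{\sigma_\cG^2}{n}
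 +\frac{C}{n^2}\Bigl(\frac{\sigma_\cG^2}{p_0}
     +\sum_{k=1}^m\frac{\gamma_k}{p(s_k)}\Bigr)
 +Ch^3\mathfrak e(np_0).
 \label{eq:main}
\end{equation}
The same bound holds for $\Vclip$ with $h^2$ in place of $h^3$.
\end{theorem}

The proof is in Subsection~\ref{sec:proof-main}. The horizon enters only
through the last term, which decays like the probability of missing the target.
A rare state costs only in proportion to its own gain. Replacing every hitting
probability by the smallest one gives the following simpler form.

\begin{corollary}[Occupancy form]\label{cor:occupancy}
Suppose~\eqref{eq:horizon} holds and $np_0\ge2\log h$, for which
$n\nu_0\ge2h\log h$ is sufficient. Then
\[
 \MSE(\VTD)\le\min_{\cG\ni s_0}
 \Bigl\{\frac{\sigma_\cG^2}{n}+\frac{C'h^4}{n^2\nu_0\,\nu_{\min}(\cG)}\Bigr\}.
\]
For $\Vclip$, this holds for every $n\ge1$.
\end{corollary}

Since $\nu_{\min}(\cG)\le\nu_0$ and $h,\ell\ge1$, the corollary
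implies~\eqref{eq:old}.

Theorem~\ref{thm:oracle} also combines different levels of visitation. For
$x\ge1$, let
\[
 \cG(x)=\{s_0\}\cup\{s:np(s)\ge x\}.
\]

\begin{corollary}[Averaged form]\label{cor:average}
Under~\eqref{eq:horizon}, for every $n\ge1$,
\[
 \MSE(\VTD)\le\Bigl(1+\frac{C}{np_0}\Bigr)\frac{\Sigma_n}{n}
 +Ch^3\mathfrak e(np_0),
 \qquad
 \Sigma_n=\int_C^\infty\sigma^2_{\cG(x)}\,\frac{C\,dx}{x^2}.
\]
The same bound holds for $\Vclip$ with $h^2$ in place of $h^3$. If the states
other than $s_0$ are listed by decreasing $p(s)$, then $\Sigma_n$ equals the
bracket in~\eqref{eq:informal}.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:corollaries}. The quantity
$\Sigma_n$ averages the subgraph variance over a random threshold whose law
depends neither on $n$ nor on the model. For example, if
$\sigma^2_{\cG(x)}\le\sqrt x\,\sigma^2_{\cG(1)}$ for $x\ge1$, then
$\Sigma_n\le C'\sigma^2_{\cG(1)}$. This gives a rigorous role to constant
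visitation thresholds, of the kind that \citet{mouqian} found accurate in
simulations.

\section{Minimax lower bounds}\label{sec:lower}

In this section, infima range over all estimators based on $n$ trajectories.
The estimator may be told $\cS$, $\mu$, and $h$.

\subsection{Sharpness of the remainder}

\begin{proposition}[The remainder is unavoidable]\label{prop:lower}
Let $h\ge3$, $0<u_1\le u_0\le h/12$, and $nu_0\ge h$. Let $\mathcal N$ be the
class of models satisfying~\eqref{eq:horizon} with $\nu(s_0)\ge u_0$,
$\nu_{\min}(\cS)\ge u_1$, and $\sigma_\TD^2\le h^2$. Then
\[
 \inf_{\widehat v}\sup_{\mathcal N}\MSE(\widehat v)
 \ge c\,\frac{h^3}{nu_0}\min\Bigl\{1,\frac{h}{nu_1}\Bigr\}.
\]
\end{proposition}

The proof is in Subsection~\ref{sec:proof-lower}. When $nu_1\ge h$, the bound
is $ch^4/(n^2u_0u_1)$, which is the remainder of Corollary~\ref{cor:occupancy}
for $\cG=\cS$. It dominates $\sigma_\TD^2/n$ whenever $nu_0u_1\ll h^2$. The
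remainder is therefore sharp jointly in the horizon, the sample size, and both
occupancies. When $nu_1\le h$, the bound is the worst-case MC rate.

\subsection{The minimax rate for a variance profile}

For a nondecreasing function $\Phi$ on $[1,\infty)$, let
$\mathcal M=\mathcal M_n(h,\alpha,\Phi)$ be the class of models
satisfying~\eqref{eq:horizon} with
\[
 p_0\ge\alpha,\qquad \sigma^2_{\cG(x)}\le\Phi(x)\quad\text{for all }x\ge1 .
\]

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $h\ge3$ and $0<\alpha\le1/2$, and suppose that
\begin{equation}
 h^2\max\Bigl\{1,\frac1{n\alpha^2}\Bigr\}\le\Phi(x)\le\frac{h^2}{\alpha}
 \qquad(x\ge1).
 \label{eq:profile}
\end{equation}
Put $I_\Phi=\int_1^\infty\Phi(x)x^{-2}\,dx$. Then
\[
 \frac{cI_\Phi}{n}\le\inf_{\widehat v}\sup_{\mathcal M}\MSE(\widehat v)
 \le\sup_{\mathcal M}\MSE(\Vclip)\le\frac{C'I_\Phi}{n}.
\]
If $n\alpha\ge2\log h$, the upper bound also holds for $\VTD$.
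\end{theorem}

The proof is also in Subsection~\ref{sec:proof-lower}. The upper limit
in~\eqref{eq:profile} is the order of the largest possible MC variance. The
lower limit ensures that the rate is at least $h^2/n$ and $h^2/(n\alpha)^2$.
Between these limits the profile is arbitrary, and TD attains the rate without
knowing it. The construction uses the device of hidden signs on rare states from
\citet[Theorem~2]{mouqian}. There, the rare states are almost never seen twice.
Here they may be seen many times, and at many different frequencies.

\section{Proofs}\label{sec:proofs}

Every path functional below is bounded by a polynomial in the path lengths,
with coefficients that may depend on the model. By~\eqref{eq:horizon}, this
justifies optional stopping and the interchange of sums and expectations.

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{sec:proof-main}

Let $\Delta_\TD$ and $\Delta_\MC$ be the errors of the two estimators at $s_0$,
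multiplied by $\one\{H\ge1\}$. Following \citet{mouqian}, write
\[
 \DRB=\E[\Delta_\MC\mid\cT],\qquad \Dorp=\Delta_\TD-\DRB .
\]
Both vanish on $\{H=0\}=\{N_{s_0}=0\}$. Put
\[
 \Gamma=\sum_{k=1}^m\frac{\gamma_k}{p(s_k)},\qquad
 \mathfrak R=\frac1{n^2}\Bigl(\frac{\sigma_\cG^2}{p_0}+\Gamma\Bigr).
\]
The theorem follows from one bound for each part of the error.

\begin{proposition}[Risk of the conditional average]\label{prop:rb}
We have $\E\DRB^2\le\sigma_\cG^2/n+145\,\mathfrak R$.
\end{proposition}

\begin{proposition}[Moments of the orphan term]\label{prop:orphan}
We have $\E|\Dorp|\le h(1-p_0)^n$ and $\E\Dorp^2\le62h^3\,\Pp(H\le1)$.
\end{proposition}

These are proved in Subsections~\ref{sec:proof-rb} and~\ref{sec:proof-orphan}.
Young's inequality with parameter $\eta=1/(1+np_0)$ gives
\[
 \MSE(\VTD)\le(1+\eta)\E\DRB^2+(2+np_0)\E\Dorp^2+h^2e^{-np_0}.
\]
Since $\eta\le1$ and $\eta\sigma_\cG^2/n\le\mathfrak R$, the first term is at
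most $\sigma_\cG^2/n+291\,\mathfrak R$. Since
$\Pp(H\le1)\le e(1+np_0)e^{-np_0}$, the other two sum to at most
$(124e+1)h^3\mathfrak e(np_0)$. This proves~\eqref{eq:main}.

Because $|V(s_0)|\le h$, the absolute error of $\Vclip$ on $\{H\ge1\}$ is at
most $|\DRB|+\min\{2h,|\Dorp|\}$. The second summand has second moment at most
$2h\,\E|\Dorp|\le2h^2e^{-np_0}$. The same use of Young's inequality proves the
bound for $\Vclip$. \qed

Both propositions use the following symmetry. The \emph{head} of a path at time
$t$ is $(S_0,R_0,\ldots,S_t)$, and its \emph{tail} is
$(S_t,R_t,S_{t+1},\ldots)$.

\begin{lemma}[Tail exchange]\label{lem:swap}
Let $\mathcal A$ be $\{\emptyset\}$ or $\{s_0,\emptyset\}$, and let
$x\notin\mathcal A$. Consider finitely many independent paths of the MRP, with
arbitrary initial laws, each of which continues from any visit to $x$ until it
hits $\mathcal A$. Let $\cT$ be the multiset of all their transitions. Fix two
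distinct paths and a time for each. Let $W$ be a bounded function of the two
heads and of the other paths that vanishes unless both heads end at $x$. Then,
for every integrable function $\phi$ of a tail,
\[
 \E\bigl[W\{\phi(\text{first tail})-\phi(\text{second tail})\}\mid\cT\bigr]=0 .
\]
\end{lemma}

\begin{proof}
Condition on the other paths and on two heads ending at $x$. The two tails are
then independent and identically distributed. Exchanging them preserves $W$ and
$\cT$ and changes the sign of the difference.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rb}}\label{sec:proof-rb}

We subtract from $\Delta_\MC$ a variable with conditional mean zero given $\cT$,
and then apply Jensen's inequality.

Let $J_i$ indicate that $\omega_i$ visits $s_0$. Put $H_{-i}=H-J_i$,
$H_{-ij}=H-J_i-J_j$, and $w(x)=1/(1+x)$. For one trajectory, let $\psi_0$ be
$1/p_0$ times the sum of the residuals from the first visit to $s_0$ onward,
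with $\psi_0=0$ if there is no visit. The residuals telescope, so
\begin{equation}
 \Delta_\MC=p_0\sum_{i=1}^nw(H_{-i})\,\psi_0(\omega_i).
 \label{eq:mc}
\end{equation}
Call a function of two independent trajectories \emph{degenerate} if its mean
over either argument is zero.

\begin{lemma}[Two-trajectory control variate]\label{lem:kernel}
The gains $\gamma_k$ are nonnegative. There are centered functions $\psi,D$ of
one trajectory and a function $K$ of two trajectories such that:
\begin{enumerate}
\item[(i)] $\psi_0=\psi+D$, \ $\E\psi^2=\sigma_\cG^2$, \ $\E[\psi D]=0$, and
 $\E D^2=\sum_k\gamma_k\le\Gamma$;
\item[(ii)] $\E[w(H_{-ij})K(\omega_i,\omega_j)\mid\cT]=0$ for all $i\ne j$;
\item[(iii)] $\widetilde K(\omega,\omega')=K(\omega,\omega')-D(\omega)$ is
 degenerate, and $\E\widetilde K^2\le8\Gamma$.
\end{enumerate}
\end{lemma}

This is proved in Subsubsection~\ref{sec:proof-kernel}. The next lemma, proved
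in Appendix~\ref{app:weights}, handles the random denominators.

\begin{lemma}[Binomial weights]\label{lem:weights}
We have $p_0\E w(H_{-i})\le1/n$. If $\phi$ is centered and $\Psi$ is
degenerate, then
\begin{align}
 \E\Bigl(\sum_i\bigl\{p_0w(H_{-i})-\tfrac1n\bigr\}\phi(\omega_i)\Bigr)^2
 &\le\frac{10\,\E\phi^2}{n^2p_0},\label{eq:w1}\\
 \E\Bigl(\frac{p_0}n\sum_i\one\{H_{-i}=0\}\phi(\omega_i)\Bigr)^2
 &\le\frac{2\,\E\phi^2}{n^2},\label{eq:w2}\\
 \E\Bigl(\frac{p_0}n\sum_{i\ne j}w(H_{-ij})\Psi(\omega_i,\omega_j)\Bigr)^2
 &\le\frac{13\,\E\Psi^2}{n^2}.\label{eq:w3}
\end{align}
\end{lemma}

Define
\[
 X=\Delta_\MC-\frac{p_0}{n}\sum_{i\ne j}w(H_{-ij})K(\omega_i,\omega_j).
\]
By Lemma~\ref{lem:kernel}(ii), $\DRB=\E[X\mid\cT]$, and hence
$\E\DRB^2\le\E X^2$. If $H_{-i}=x$, then
\[
 \sum_{j\ne i}w(H_{-ij})=\one\{x\ge1\}+\frac{n-1-x}{1+x}
 =n\,w(x)-\one\{x=0\}.
\]
Combining this with~\eqref{eq:mc} and $K=D+\widetilde K$ gives
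$X=X_0+X_1+X_2+X_3$, where
\begin{align*}
 X_0&=\frac1n\sum_i\psi(\omega_i),&
 X_1&=\sum_i\bigl\{p_0w(H_{-i})-\tfrac1n\bigr\}\psi(\omega_i),\\
 X_2&=\frac{p_0}n\sum_i\one\{H_{-i}=0\}D(\omega_i),&
 X_3&=-\frac{p_0}n\sum_{i\ne j}w(H_{-ij})\widetilde K(\omega_i,\omega_j).
\end{align*}
We have $\E X_0^2=\sigma_\cG^2/n$. In $\E[X_0X_1]$ and $\E[X_0X_2]$, only terms
with equal indices survive, because $H_{-i}$ does not involve $\omega_i$.
Therefore
\[
 \E[X_0X_1]=\sigma_\cG^2\{p_0\E w(H_{-1})-1/n\}\le0,\qquad \E[X_0X_2]=0.
\]
In a product $\psi(\omega_l)w(H_{-ij})\widetilde K(\omega_i,\omega_j)$, at
least one of $\omega_i,\omega_j$ occurs only in $\widetilde K$. Thus
$\E[X_0X_3]=0$. Minkowski's inequality and the two lemmas now give
\[
 \E X^2\le\frac{\sigma_\cG^2}{n}
 +\frac1{n^2}\Bigl(\sqrt{10\sigma_\cG^2/p_0}
   +(\sqrt2+\sqrt{104})\sqrt\Gamma\Bigr)^2 .
\]
Since $(\sqrt2+\sqrt{104})^2<135$, the Cauchy--Schwarz inequality bounds the
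last term by $145\,\mathfrak R$. \qed

\subsubsection{Proof of Lemma~\ref{lem:kernel}}\label{sec:proof-kernel}

\textbf{1. A forward and a backward martingale.}
Put $a(s)=F(s_0,s)/\nu(s)$ and $a(\emptyset)=0$, so that $a(s_0)=1/p_0$. Set
$S_{-1}=\emptyset$. The reversed sequence $S_{T-1},\ldots,S_0,S_{-1}$ is a
Markov chain with initial law $\nu(y)\Pp_y(S_1=\emptyset)$ and kernel
\[
 P^{\leftarrow}(y,x)=\frac{\nu(x)P(x,y)}{\nu(y)},\qquad
 P^{\leftarrow}(y,\emptyset)=\frac{\mu(y)}{\nu(y)} .
\]
Indeed, the rows sum to one because $\nu=\mu+\nu P$, and the factors $\nu$
cancel in the probability of any complete path. For $y\ne s_0$,
\[
 \sum_xP^{\leftarrow}(y,x)a(x)=\frac{(FP)(s_0,y)}{\nu(y)}=a(y).
\]
Hence the variables $\beta_t=\one\{S_t\ne s_0\}\{a(S_{t-1})-a(S_t)\}$, read in
reverse order, are martingale differences for the reversed chain.

For $0\le t<T$, let $\lambda_k(t)$ be the last state of $\cG_k$ visited at or
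before time $t$. Let $\rho_k(t)$ be the first state of $\cG_k$ visited at or
after time $t$. Each equals $\emptyset$ if there is no such visit. For
$j\le l$ and functions $f,f'$ vanishing at $\emptyset$,
\begin{equation}
 \E\Bigl[\sum_tf(\lambda_j(t))\delta_t\cdot\sum_tf'(\lambda_l(t))\delta_t\Bigr]
 =\sum_{s\in\cG_l}f'(s)\,v_{\cG_l}(s)\;\E\sum_{t:S_t=s}f(\lambda_j(t)).
 \label{eq:cov}
\end{equation}
To see this, use martingale orthogonality to write the left side as
$\E\sum_tf(\lambda_j(t))f'(\lambda_l(t))\delta_t^2$. Both weights are constant
between consecutive visits to $\cG_l$, so the Markov property at those visits
gives the right side. The same argument applies to the reversed chain. It
gives~\eqref{eq:cov} with $(\delta,\lambda)$ replaced by $(\beta,\rho)$ and
$v_{\cG_l}$ replaced by its reversed analogue.

\textbf{2. Orthogonal increments.}
Let $\psi_k=\sum_ta(\lambda_k(t))\delta_t$, which agrees with the earlier
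definition when $k=0$. The function $a$ is harmonic for the reversed chain
outside $\cG_j$. Stopping that chain on $\cG_j\cup\{\emptyset\}$, from each of
its visits to $s$, gives $\E\sum_{t:S_t=s}a(\lambda_j(t))=\nu(s)a(s)$. Thus
\eqref{eq:cov} and~\eqref{eq:subgraph} yield
\[
 \E[\psi_j\psi_l]=\sigma^2_{\cG_l}\qquad(j\le l).
\]
Put $D_k=\psi_{k-1}-\psi_k$. It follows that $D_1,\ldots,D_m,\psi_m$ are
orthogonal and that $\E D_k^2=\gamma_k$. In particular $\gamma_k\ge0$, and
part~(i) holds with $\psi=\psi_m$ and $D=\sum_kD_k$.

\textbf{3. Construction of $K$.}
Fix $k\ge1$. A \emph{$k$-block} is a maximal time interval
$[u,u']\subseteq[0,T-1]$ spent outside $\cG_{k-1}$ that contains a visit to
$s_k$. Let $t\le t'$ be its first and last visits to $s_k$. We call $t$ its
\emph{entrance time}, and attach to the block the two numbers
\[
 B=a(S_{u-1})-a(s_k)=\sum_{r=u}^{t'}\beta_r,
 \qquad M=\sum_{r=t}^{u'}\delta_r .
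\]
The head at time $t$ determines whether $t$ is an entrance time, and it
determines $B$. The number $M$ is a fixed function of the tail at time $t$: the
sum of its residuals until it hits $\cG_{k-1}\cup\{\emptyset\}$.

We have $\lambda_k=s_k$ exactly on the intervals $[t,u']$. On such an interval
$\lambda_{k-1}=S_{u-1}$, and elsewhere $\lambda_{k-1}=\lambda_k$. Similarly,
$\rho_k=s_k$ exactly on the intervals $[u,t']$. With unindexed sums running
over $k$-blocks, we obtain
\[
 D_k=\sum BM,\qquad
 \sM_k:=\sum M=\sum_r\one\{\lambda_k(r)=s_k\}\delta_r,\qquad
 \sB_k:=\sum B=\sum_r\one\{\rho_k(r)=s_k\}\beta_r .
\]
All three variables are centered. Let $A_k$ be the number of $k$-blocks, and
let $\pi_k=\E A_k>0$. Define
\[
 K(\omega,\omega')=\sum_{k=1}^m
 \frac{D_k(\omega)A_k(\omega')-\sB_k(\omega)\sM_k(\omega')}{\pi_k}.
\]
The $k$th numerator is the sum of $B(M-M')$ over pairs consisting of a
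$k$-block of $\omega$, with numbers $B,M$, and a $k$-block of $\omega'$, with
number $M'$. Applying Lemma~\ref{lem:swap} with $x=s_k$ to each possible pair
of entrance times proves~(ii).

\textbf{4. The norm of $\widetilde K$.}
Write $\widetilde K=K_1-K_2$, where
\[
 K_1=\sum_kD_k(\omega)\Bigl(\frac{A_k(\omega')}{\pi_k}-1\Bigr),\qquad
 K_2=\sum_k\frac{\sB_k(\omega)\sM_k(\omega')}{\pi_k}.
\]
Every factor is centered, so $\widetilde K$ is degenerate. Given that $s_k$ is
visited, $A_k$ is geometric on $\{1,2,\ldots\}$ with mean $\pi_k/p(s_k)$, by the
strong Markov property at the entrance times. Hence
$\E A_k^2\le2\pi_k^2/p(s_k)$. Orthogonality of the $D_k$ gives
\[
 \E K_1^2=\sum_k\gamma_k\frac{\Var A_k}{\pi_k^2}\le2\Gamma .
\]

We turn to $K_2$. Given the head at its entrance time, each $M$ has mean zero
and a variance $\varsigma_k$ that depends only on $k$. Thus
$\E\sM_k^2=\pi_k\varsigma_k$ and $\gamma_k=\varsigma_k\E\sum B^2$. In reverse
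time, the successive numbers $B$ are martingale increments between stopping
times, so $\E\sum B^2=\E\sB_k^2$. Consequently,
\begin{equation}
 \gamma_k=\frac{\E\sB_k^2\;\E\sM_k^2}{\pi_k}.
 \label{eq:gain}
\end{equation}

Let $F_j(x,y)$ be the expected number of visits to $y$, starting from $x$,
before the first time $t\ge0$ with $S_t\in\cG_j$. For $1\le k\le l$, let
$y_{kl}$ be the probability that the chain started at $s_l$ first enters
$\cG_k$ at $s_k$. The Markov property gives
\[
 \E\sum_{t:S_t=s_l}\one\{\lambda_k(t)=s_k\}=\pi_kF_{k-1}(s_k,s_l),\qquad
 \E\sum_{t:S_t=s_l}\one\{\rho_k(t)=s_k\}=\nu(s_l)\,y_{kl}.
\]
Both quantities equal $\nu(s_l)$ when $k=l$. By~\eqref{eq:cov} and its reversed
form,
\begin{equation}
 \E[\sM_k\sM_l]=\frac{\pi_kF_{k-1}(s_k,s_l)}{\nu(s_l)}\,\E\sM_l^2,\qquad
 \E[\sB_k\sB_l]=y_{kl}\,\E\sB_l^2 .
 \label{eq:cross}
\end{equation}
Splitting a path from $s_l$ at its first visit to $s_k$ shows that
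$y_{kl}F_{k-1}(s_k,s_l)=F_{k-1}(s_l,s_l)-F_k(s_l,s_l)$. Combining this
with~\eqref{eq:gain} and~\eqref{eq:cross},
\[
 \frac{\E[\sB_k\sB_l]\;\E[\sM_k\sM_l]}{\pi_k\pi_l}
 =\gamma_l\,\frac{F_{k-1}(s_l,s_l)-F_k(s_l,s_l)}{\nu(s_l)}\ge0 .
\]
The sum over $k\le l$ telescopes. By~\eqref{eq:hit},
\[
 \E K_2^2\le2\sum_l\gamma_l\frac{F(s_l,s_l)}{\nu(s_l)}=2\Gamma .
\]
Therefore $\E\widetilde K^2\le2\E K_1^2+2\E K_2^2\le8\Gamma$, which
proves~(iii). \qed

\subsection{Proof of Proposition~\ref{prop:orphan}}\label{sec:proof-orphan}

Cut each trajectory at its visits to $s_0$. A \emph{prefix} starts from $\mu$
and stops at the first time $t\ge0$ in $\{s_0,\emptyset\}$. An \emph{excursion}
starts from $s_0$ and stops at the first time $t\ge1$ in that set.

For $k\ge1$, let $\Pp_k$ be the law of $n$ prefixes and $k$ excursions, all
independent. For such a configuration, let $\cT$ be the multiset of its
transitions, $H$ the number of prefixes that end at $s_0$, and $b$ the sum of
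the residuals on the excursions. Let $\mathcal B$ be the event that exactly $H$
excursions end at $\emptyset$. Equivalently, $\cT$ contains exactly $n$
transitions into $\emptyset$. Thus $\cT$ determines both $\mathcal B$ and
$k=N_{s_0}$. Define the measure
\[
 Q=\sum_{k\ge1}\frac1k\,\Pp_k(\,\cdot\,\cap\mathcal B).
\]

\begin{lemma}[Representation of the orphan term]\label{lem:representation}
The measure $Q$ is finite. Put $\kappa=\E_Q[H\mid\cT]$. On $\{H\ge1\}$, the
observed multiset $\cT$ has law $\kappa\,dQ$, and
\begin{equation}
 \Dorp=\frac{\E_Q[b\,\one\{H=0\}\mid\cT]}{\kappa}.
 \label{eq:orphan}
\end{equation}
Moreover, $Q$-almost everywhere on $\{\kappa>0\}$, the transitions in $\cT$
contain a directed path from $s_0$ to $\emptyset$, and the length $d(\cT)$ of a
shortest one satisfies $1/\kappa\le2d(\cT)$.
\end{lemma}

We prove the lemma in Subsubsection~\ref{sec:proof-representation}.
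Formula~\eqref{eq:orphan} is a form of the singleton case of
\citet[Lemma~11]{mouqian}, and the bound on $1/\kappa$ adapts the resistance
argument of their Lemma~3.

On $\{H=0\}$, the measure $Q$ is a product. One factor is the law of the $n$
prefixes, restricted to the event that all end at $\emptyset$; it has mass
$(1-p_0)^n$. The other factor, $\Lambda$, is the sum over $k$ of $1/k$ times the
law of $k$ excursions, restricted to the event that all return to $s_0$. Let
$L$ be the total length of the excursions. The value terms in $b$ cancel on
returning excursions, so $|b|\le L$ on $\{H=0\}$.

Let $0=t_0<t_1<\cdots$ be the visits to $s_0$ of one trajectory started there.
By exchangeability of the excursions, a factor $L/k$ may be replaced under
$\Lambda$ by the length of the $k$th excursion. Hence, for integers $j\ge1$,
\begin{equation}
 \int L^j\,d\Lambda
 =\E_{s_0}\sum_{k\ge1:\,t_k<T}(t_k-t_{k-1})\,t_k^{j-1}
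 \le\E_{s_0}T^j\le(jh)^j .
 \label{eq:loop}
\end{equation}
Formula~\eqref{eq:orphan} now gives
$\E|\Dorp|\le\int_{H=0}|b|\,dQ\le h(1-p_0)^n$.

For the second moment, \eqref{eq:orphan} and Jensen's inequality give
\begin{equation}
 \E\Dorp^2\le\int_{H=0,\,\kappa>0}\frac{b^2}{\kappa}\,dQ
 \le2\int_{H=0,\,\kappa>0}L^2\,d(\cT)\,dQ .
 \label{eq:second}
\end{equation}
Let $U$ be the set of states visited by the excursions. On the domain of
integration, some prefix visits $U$, since otherwise no transition would leave
$U$. Take the first such prefix, and let $T'$ be its remaining length after it
first visits $U$. Set $T'=0$ if there is none. Following the excursions to the
meeting point and then following this prefix shows that $d(\cT)\le L+T'$.

Fix the excursions, and let $p_U\ge p_0$ be the probability that a trajectory
visits $U$. Summing over the index of the first prefix that visits $U$, and
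using the strong Markov property,
\[
 \E[T'\one\{H=0\}]\le h\sum_{i=1}^np_U(1-p_U)^{i-1}(1-p_0)^{n-i}.
\]
Write $p_U=(p_U-p_0)+p_0$. The first part of the sum telescopes to
$(1-p_0)^n-(1-p_U)^n$, and the second is at most $np_0(1-p_0)^{n-1}$. Hence
$\E[T'\one\{H=0\}]\le h\,\Pp(H\le1)$. By~\eqref{eq:loop}
and~\eqref{eq:second},
\[
 \E\Dorp^2\le2\cdot27h^3(1-p_0)^n+2\cdot4h^2\cdot h\,\Pp(H\le1)
 \le62h^3\,\Pp(H\le1).
\]
This proves the proposition. \qed

\subsubsection{Proof of Lemma~\ref{lem:representation}}
\label{sec:proof-representation}

\textbf{1. Change of measure.}
The sample can be generated from $n$ independent prefixes and one independent
sequence of excursions, which is read until $H$ excursions have ended at
$\emptyset$. Exactly $k\ge1$ excursions are used if and only if the first $k$
satisfy $\mathcal B$ and the $k$th ends at $\emptyset$. The excursions are
exchangeable, so given $\mathcal B$ and $(\cT,H,b)$, the last requirement has
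probability $H/k$. This is the familiar factor from the hitting-time theorem
\citep{dwass}. Therefore
\begin{equation}
 \E[f(\cT,H,b)\one\{H\ge1\}]=\int_{H\ge1}f(\cT,H,b)\,H\,dQ .
 \label{eq:bias}
\end{equation}
In particular $Q(H\ge1)\le1$. Also $Q(H=0)\le h$ by~\eqref{eq:loop}, whose
derivation does not use the lemma. So $Q$ is finite, and~\eqref{eq:bias} gives
the stated law of $\cT$. Since $\Delta_\MC=b/H$ on $\{H\ge1\}$, it also gives
\begin{equation}
 \DRB=\frac{\E_Q[b\,\one\{H\ge1\}\mid\cT]}{\kappa}
 \qquad\text{on }\{H\ge1\}.
 \label{eq:rb}
\end{equation}
From now on we work on $\{\kappa>0\}$. There, $Q$-almost every $\cT$ arises
from complete trajectories that visit $s_0$. Thus $\VTD$ is defined and
$d(\cT)<\infty$.

\textbf{2. The empirical flow equation.}
Fix an observed state $x$ and a bounded function $\phi$ of a transition. For a
prefix or excursion $i$, let $N_i(x)$ count its transitions out of $x$, and let
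$\phi_i(x)$ be the sum of $\phi$ over them. If $x\ne s_0$, then
\[
 \E_Q[\phi_i(x)N_j(x)-N_i(x)\phi_j(x)\mid\cT]=0 .
\]
This is trivial for $i=j$. For $i\ne j$ it follows from Lemma~\ref{lem:swap}
under each $\Pp_k$, since $\cT$ determines $k$ and $\mathcal B$. Sum over all
excursions $i$ and all paths $j$, and divide by $N_x$. With
$\theta(x)=\E_Q[\sum_{i\text{ excursion}}N_i(x)\mid\cT]$, the result is
\begin{equation}
 \E_Q\Bigl[\sum_{i\text{ excursion}}\phi_i(x)\Bigm|\cT\Bigr]
 =\frac{\theta(x)}{N_x}\sum_{(x,r,y)\in\cT}\phi(x,r,y),
 \label{eq:share}
\end{equation}
where the last sum is over the transitions out of $x$. This also holds for
$x=s_0$, because every transition out of $s_0$ lies on an excursion.

On the excursions, departures and arrivals balance at each nonterminal state
other than $s_0$. At $s_0$, departures exceed arrivals by $H$. Apply
\eqref{eq:share} to indicators of the destination, and then to the residual:
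\begin{equation}
 \theta^\top(I-\widehat P)=\kappa\,e_{s_0}^\top,\qquad
 \E_Q[b\mid\cT]=\theta^\top(\widehat r+\widehat PV-V),
 \label{eq:flow}
\end{equation}
where $e_{s_0}$ is the coordinate vector. Since
$\widehat r=(I-\widehat P)\VTD$, the second expression equals
$\kappa\{\VTD(s_0)-V(s_0)\}$. Dividing by $\kappa$ and
subtracting~\eqref{eq:rb} proves~\eqref{eq:orphan}.

\textbf{3. The bound on $1/\kappa$.}
Put $z(x)=\theta(x)/N_x$ and $z(\emptyset)=0$, so that $z(s_0)=1$. Multiplying
the first identity in~\eqref{eq:flow} by $z$ gives
\[
 \kappa=\sum z(x)\{z(x)-z(y)\}
 =\frac12\sum\{z(x)-z(y)\}^2+\frac12\sum\{z(x)^2-z(y)^2\},
\]
with sums over all $(x,r,y)\in\cT$. The last sum is nonnegative, because it
telescopes along complete trajectories. Along a shortest path from $s_0$ to
$\emptyset$, the differences $z(x)-z(y)$ sum to one. The Cauchy--Schwarz
inequality therefore gives $\kappa\ge1/(2d(\cT))$. \qed

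\subsection{Proofs of Proposition~\ref{prop:lower} and Theorem~\ref{thm:minimax}}
\label{sec:proof-lower}

Both results use one family of models. Put $g=h/3\ge1$. Fix
$\alpha\in(0,1/2]$ and finitely many \emph{levels} $j$, with integers
$d_j\ge1$ and weights $q_j>0$ such that $\sum_jq_j\le1$. Define
$\varepsilon_j>0$ by
\[
 \varepsilon_j^{-2}=8n\alpha q_j(1+nq_j/d_j),
\]
and assume $\varepsilon_j\le1/2$.

The states are the target, two reward states $r_+$ and $r_-$, and $d_j$ pairs
of leaves at each level $j$. The initial law puts mass $\alpha$ on $s_0$ and
mass $(1-\alpha)q_j/(2d_j)$ on each leaf of level $j$. Any remaining mass is
split equally between $r_+$ and $r_-$. The reward is $\pm1$ at $r_\pm$ and zero
elsewhere.

A model in the family assigns a sign $z_j$ to each level and opposite signs to
the two leaves of each pair. Every state has a self-loop of probability
$1-1/g$. When the chain leaves a state, it moves as follows.
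\begin{itemize}
\item From $s_0$, it selects level $j$ with probability $q_j$, picks a uniform
 pair there, and enters the leaf of sign $z_j$. With the remaining probability
 it terminates.
\item From a level-$j$ leaf of sign $\chi$, it enters $r_\pm$ with probability
 $(1\pm\chi\varepsilon_j)/2$. We call this choice the \emph{outcome} of the
 trajectory.
\item From $r_\pm$, it terminates.
\end{itemize}

\begin{lemma}[Properties of the family]\label{lem:family}
Every model in the family satisfies~\eqref{eq:horizon} and $\nu(s)=g\,p(s)$.
In addition:
\begin{enumerate}
\item[(i)] $p_0=\alpha$, \ $p(r_\pm)\ge1/4$, and $p(s)\ge q_j/(4d_j)$ on
 level $j$.
\item[(ii)] $\sigma_\MC^2\le2g^2/\alpha$, and for every $\cG\ni s_0$,
 \[
  \sigma_\cG^2\le8g^2+\frac\zeta\alpha
  +\frac{2g^2}{\alpha}\sum_{j:\ \text{level }j\not\subseteq\cG}q_j .
 \]
 Here $\zeta\le g^2\sum_jq_j\varepsilon_j^2$, and $\zeta=0$ if there is a
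 single level of weight one.
\item[(iii)] Every estimator has MSE at least
 $\dfrac{g^2}{16n\alpha}\displaystyle\sum_j\frac{q_j}{1+nq_j/d_j}$
 for some model in the family.
\end{enumerate}
\end{lemma}

The lemma is proved in Subsubsection~\ref{sec:proof-family}.

\paragraph{Proof of Proposition~\ref{prop:lower}.}
Take a single level of weight one, with $\alpha=u_0/g\le1/4$ and
$d=\lfloor g/(4u_1)\rfloor\ge g/(8u_1)$. Then $n\alpha\ge3$, so
$\varepsilon\le1/2$. Parts~(i) and~(ii), with $\cG=\cS$ and $8g^2\le h^2$, place
the family in $\mathcal N$. Part~(iii) gives the lower bound
$g^3/\{16nu_0(1+8nu_1/g)\}$, which has the claimed order. \qed

\paragraph{Proof of Theorem~\ref{thm:minimax}.}
Condition~\eqref{eq:profile} implies $n\alpha\ge1$ and
$h^2/(n\alpha)^2\le\Phi(1)/n\le I_\Phi/n$. On $\mathcal M$ we have
$\Sigma_n\le CI_\Phi$. The upper bounds therefore follow from
Corollary~\ref{cor:average} and inequality~\eqref{eq:exp} in
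Appendix~\ref{app:corollaries}.

Write $\mathcal R$ for the minimax risk. First use a single level of weight one,
with $d=n$ and target probability
\[
 \alpha'=\max\Bigl\{\alpha,\frac{h^2}{2\Phi(1)}\Bigr\}
 \le\min\Bigl\{\frac12,\frac{h^2}{\Phi(1)}\Bigr\}.
\]
Here $\varepsilon^{-2}=16n\alpha'\ge16$. Every subgraph variance is at most
$\sigma_\MC^2\le2g^2/\alpha'\le\Phi(1)$, so the family lies in $\mathcal M$.
Part~(iii) gives
\begin{equation}
 n\mathcal R\ge\frac{g^2}{32\alpha'}\ge\frac{\Phi(1)}{288}.
 \label{eq:floor}
\end{equation}

Next use target probability $\alpha$. Put $\varphi_0=\Phi(1)$,
$\varphi_j=\Phi(2^j)-\Phi(2^{j-1})$ for $j\ge1$, and
$q_j=\alpha\varphi_j/(3h^2)$. Then $\sum_jq_j\le1/3$ and
\[
 I_\Phi\le\sum_{j\ge0}2^{-j}\Phi(2^j)=2\sum_{j\ge0}2^{-j}\varphi_j .
\]
Keep the finitely many levels with $nq_j\ge2^{j+2}$ and $2^jn\alpha q_j\ge1$.
For these, set $d_j=\lfloor2^{-j-2}nq_j\rfloor$. Then
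$2^{j+2}\le nq_j/d_j\le2^{j+3}$ and $\varepsilon_j^{-2}\ge32$.

By part~(i), a kept level $j$ lies in $\cG(x)$ whenever $x\le2^j$. Also
$q_j\varepsilon_j^2\le2^{-j}/(32n\alpha)$, so
$\zeta/\alpha\le h^2/(144n\alpha^2)$. Part~(ii) and~\eqref{eq:profile} give
\[
 \sigma^2_{\cG(x)}\le\frac{8h^2}9+\frac{h^2}{144n\alpha^2}
 +\frac2{27}\sum_{j:\,2^j<x}\varphi_j
 \le\Bigl(\frac89+\frac1{144}+\frac2{27}\Bigr)\Phi(x)\le\Phi(x).
\]
The family thus lies in $\mathcal M$. Since $1+nq_j/d_j\le9\cdot2^j$,
part~(iii) gives
\[
 n\mathcal R\ge\frac1{3888}\sum_{j\text{ kept}}2^{-j}\varphi_j ,
\]
which is also true if no level is kept.

It remains to bound the discarded levels. If $2^jn\alpha q_j<1$, then
$\varphi_j\le3\cdot2^{-j}\Phi(1)$. If $nq_j<2^{j+2}$, then
$q_j\le\sqrt{q_j}\le2^{1+j/2}/\sqrt n$, and so
$\varphi_j\le6\cdot2^{j/2}h^2/(\alpha\sqrt n)\le6\cdot2^{j/2}\Phi(1)$. These
levels contribute at most $(4+21)\Phi(1)$ to $\sum_j2^{-j}\varphi_j$. Hence
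$I_\Phi/2\le3888\,n\mathcal R+25\Phi(1)$, and~\eqref{eq:floor} completes the
proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:family}}\label{sec:proof-family}

A trajectory visits at most three distinct states and stays at each for a
geometric time of mean $g$. Such a time has $k$th moment at most $k!\,g^k$.
Minkowski's inequality gives~\eqref{eq:horizon}, and clearly $\nu=gp$. The
trajectories that do not start at $s_0$ have probability at least $1/2$, and by
symmetry half of this probability reaches each reward state. Together with the
initial masses, this proves~(i).

Every return has second moment at most $2g^2$, which bounds $\sigma_\MC^2$. Let
$a(s)=F(s_0,s)/\nu(s)$, and let $\lambda(t)$ be the last state of $\cG$ visited
by time $t$. Definition~\eqref{eq:subgraph} can be written as
\[
 \sigma_\cG^2=\sum_{s\in\cG}F(s_0,s)\,a(s)\,v_\cG(s)
 =\E_{s_0}\sum_{t<T}a(\lambda(t))\,\delta_t^2 .
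\]
By~(i), $a(s)\le4$ for $s\ne s_0$, so the times with $\lambda(t)\ne s_0$
contribute at most $8g^2$. The other times have weight $1/\alpha$. Those spent
at $s_0$ contribute $\zeta/\alpha$, where $\zeta$ is the variance of the value
of the state entered on leaving $s_0$. This value is $gz_j\varepsilon_j$ with
probability $q_j$ and is zero otherwise, which gives the claims about $\zeta$.
Later times have $\lambda(t)=s_0$ only if the selected leaf lies outside $\cG$.
Given that leaf, their squared residuals have expected sum at most $2g^2$. This
proves~(ii).

For~(iii), draw the signs $z_j$ and the sign assignments within pairs
independently and uniformly. Call a pair \emph{marked} if some trajectory
enters it from $s_0$. Let $\mathcal I$ record the initial state, the leaf, and
the holding times of every trajectory, together with the signs in all unmarked
pairs. The sample is a function of $\mathcal I$ and the outcomes, and we give
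both to the estimator.

The initial states, selected pairs, and holding times have the same law in
every model. Given these and $z=(z_j)$, the leaf entered from $s_0$ in each
marked pair and the sign assignment in each unmarked pair are independent and
uniform. Thus $\mathcal I$ is independent of $z$.

Given $\mathcal I$ and $z$, the outcomes are independent. Those in unmarked
pairs have a known law. An outcome in a marked pair of level $j$, viewed as a
sign, has mean $z_j\varepsilon_j$ or $-z_j\varepsilon_j$, and $\mathcal I$
determines which. The $z_j$ are therefore independent under the posterior. The
posterior of $z_j$ depends only on $\mathcal I$ and on the collection $Y_j$ of
outcomes in marked pairs of level $j$.

In expectation, $n\alpha q_j$ trajectories enter level $j$ from $s_0$. Each pair
is marked with probability at most $n\alpha q_j/d_j$, even given that a
specified trajectory starts in it. So $Y_j$ has expected size at most
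$n\alpha q_j(1+nq_j/d_j)$. Changing $z_j$ costs relative entropy
$\varepsilon_j\log\frac{1+\varepsilon_j}{1-\varepsilon_j}\le4\varepsilon_j^2$
per outcome. The two laws of $(\mathcal I,Y_j)$ thus have relative entropy at
most $1/2$, and total variation distance at most $1/2$ by Pinsker's inequality.

If $\xi$ is the posterior probability that $z_j=1$, the posterior variance of
$z_j$ is $4\xi(1-\xi)\ge2\min\{\xi,1-\xi\}$. The expectation of the right side
is one minus the total variation distance, and so is at least $1/2$. Since
$V(s_0)=g\sum_jq_j\varepsilon_jz_j$, the Bayes risk is at least
$\frac12g^2\sum_jq_j^2\varepsilon_j^2$. This is the bound in~(iii). \qed

\section{Discussion and conclusion}\label{sec:discussion}

The subgraph oracle inequality for TD holds without any coverage condition on
the subgraph. Each state pays for its own variance reduction, at a rate set by
the expected number of trajectories that reach it. The resulting remainder is
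optimal in the horizon and in both occupancies, and the averaged bound gives the
minimax rate over classes defined by a variance profile.

Two questions remain. For unclipped TD, the exponentially small term carries a
factor $h^3$ where MC has $h^2$. This is the only source of the condition
$np_0\ge2\log h$, and we do not know whether it is needed. Also, our lower
bounds concern classes of models. We do not claim that $\Sigma_n/n$ is the order
of the risk in every individual MRP. The control variate uses a single exchange
between two trajectories, and repeated exchanges may give smaller bounds when
trajectories cross many times.

\appendix

\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

Write $p=p_0$, $(n)_k=n(n-1)\cdots(n-k+1)$, and $\nabla f(x)=f(x+1)-f(x)$. Let
$Z_N$ be binomial with parameters $N$ and $p$.

Let $I,I'$ be tuples of $r\in\{1,2\}$ distinct indices, and put
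$d=|I\setminus I'|$. Let $\phi_I$ denote a centered ($r=1$) or degenerate
($r=2$) function of the trajectories in $I$, and let $H_{-I}$ count the
trajectories outside $I$ that visit $s_0$. We claim that, for every $f$,
\begin{equation}
 \bigl|\E[f(H_{-I})f(H_{-I'})\phi_I\phi_{I'}]\bigr|
 \le p^d\;\E\bigl[\{\nabla^df(Z_{n-r-d})\}^2\bigr]\;\E\phi_I^2 .
 \label{eq:pair}
\end{equation}
Let $Z$ count the trajectories outside $I\cup I'$ that visit $s_0$. Expand
\[
 f(H_{-I})=\sum_{U\subseteq I'\setminus I}\nabla^{|U|}f(Z)\prod_{j\in U}J_j ,
\]
and expand $f(H_{-I'})$ in the same way. If a term omits some
$j\in I'\setminus I$, then $\omega_j$ occurs only in $\phi_{I'}$, and the term
has mean zero. The same holds with $I$ and $I'$ exchanged. What remains is
\[
 \E\bigl[\{\nabla^df(Z)\}^2\bigr]\;
 \E\Bigl[\Bigl(\phi_I\prod_{j\in I'\setminus I}J_j\Bigr)
        \Bigl(\phi_{I'}\prod_{i\in I\setminus I'}J_i\Bigr)\Bigr].
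\]
Each factor in parentheses has second moment $p^d\E\phi_I^2$, so the
Cauchy--Schwarz inequality proves~\eqref{eq:pair}.

Put $w_k(x)=1/\{(x+1)\cdots(x+k)\}$, so that $w=w_1$, $\nabla w=-w_2$, and
$\nabla^2w=2w_3$. Shifting the binomial sum gives
\begin{equation}
 \E w_k(Z_N)=\frac{\Pp(Z_{N+k}\ge k)}{(N+1)\cdots(N+k)\,p^k}.
 \label{eq:inverse}
\end{equation}
In particular, $p\,\E w(Z_{n-1})=\{1-(1-p)^n\}/n\le1/n$. For $x\ge0$, direct
comparison gives
\[
 w^2\le\min\{2w_2,\ w_2+3w_3\},\qquad
 w_2^2\le\min\{\tfrac32w_3,\ 6w_4\},\qquad
 w_3^2\le\tfrac23w_4 .
\]
Below, a term with coefficient $(n)_k=0$ is omitted.

For~\eqref{eq:w1}, take $f=pw-1/n$. By~\eqref{eq:inverse} and
$2e^{-x}\le1/x$,
\[
 n\,\E f(Z_{n-1})^2\le\frac1n\Bigl\{\frac3{np}+2(1-p)^n\Bigr\}
 \le\frac4{n^2p},
\]
and
\[
 (n)_2\,p\,\E\{\nabla f(Z_{n-2})\}^2
 \le6(n)_2\,p^3\,\E w_4(Z_{n-2})\le\frac6{n^2p}.
\]
Summing~\eqref{eq:pair} over the $n$ pairs with $d=0$ and the $(n)_2$ pairs with
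$d=1$ proves~\eqref{eq:w1}.

For~\eqref{eq:w2}, take $f(x)=\one\{x=0\}$, so that $\nabla f=-f$. The same
summation bounds the left side by $\E\phi^2/n^2$ times
\[
 p^2\{n(1-p)^{n-1}+(n)_2\,p(1-p)^{n-2}\}
 =p\{\Pp(H=1)+2\Pp(H=2)\}\le2 .
\]

For~\eqref{eq:w3}, take $f=w$. The numbers of pairs $(I,I')$ with $d=0,1,2$ are
$2(n)_2$, $4(n)_3$, and $(n)_4$. Hence the left side is at most $\E\Psi^2/n^2$
times
\[
 4(n)_2\,p^2\,\E w_2(Z_{n-2})+6(n)_3\,p^3\,\E w_3(Z_{n-3})
 +\tfrac83(n)_4\,p^4\,\E w_4(Z_{n-4}).
\]
By~\eqref{eq:inverse}, this is at most $4+6+\frac83<13$. \qed

\section{Proofs of the corollaries}\label{app:corollaries}

\paragraph{Corollary~\ref{cor:occupancy}.}
The numbers $\sigma_\cG^2,\gamma_1,\ldots,\gamma_m$ are nonnegative and sum to
$\sigma_\MC^2\le4h^2/p_0$. By~\eqref{eq:hit},
\[
 \frac{\sigma_\cG^2}{p_0}+\sum_k\frac{\gamma_k}{p(s_k)}
 \le\frac{\sigma_\MC^2}{\min_{s\in\cG}p(s)}
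 \le\frac{4h^4}{\nu_0\,\nu_{\min}(\cG)}.
\]
The function $x^2e^{x/2}\mathfrak e(x)$ is bounded on $(0,\infty)$. Therefore
\begin{equation}
 h^2\mathfrak e(x)\le\frac{C'h^2}{x^2}\quad(x>0),\qquad
 h^3\mathfrak e(x)\le\frac{C'h^2}{x^2}\quad(x>0,\ x\ge2\log h).
 \label{eq:exp}
\end{equation}
With $x=np_0\ge n\nu_0/h$, the right sides are at most $C'h^4/(n\nu_0)^2$.
Since $\nu_{\min}(\cG)\le\nu_0$, Theorem~\ref{thm:oracle} gives the result. \qed

\paragraph{Corollary~\ref{cor:average}.}
List all states other than $s_0$ by decreasing $p(s)$, and let $\gamma_k$ be
their gains. Each $\cG(x)$ consists of $s_0$ and an initial segment of this
list, so
\[
 \sigma^2_{\cG(x)}=\sigma_\TD^2+\sum_k\gamma_k\one\{np(s_k)<x\}.
\]
Let $m$ be the number of listed states with $np(s)\ge C$. Integration gives
\[
 \Sigma_n=\sigma_\TD^2+\sum_k\gamma_k\min\Bigl\{1,\frac{C}{np(s_k)}\Bigr\}
 =\sigma^2_{\cG_m}+\frac Cn\sum_{k=1}^m\frac{\gamma_k}{p(s_k)} .
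\]
Apply Theorem~\ref{thm:oracle} to $s_0,\ldots,s_m$, and use
$\sigma^2_{\cG_m}\le\Sigma_n$. \qed

\end{document}
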